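# The Exponential Sample Cost of Lexicographic Fairness in Deterministic and Randomized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is lexicographically fair if it is as accurate as possible on the worst-off of $K$ groups, then on the second worst-off, and so on. The standard $\epsilon$-approximate version of this property does not transfer from a sample to the population, and generalization bounds were known only for a weaker relaxation. We show that the standard version is learnable for every class of finite VC dimension $d$, and we determine the cost. For randomized classifiers, the worst-case sample complexity is $d\binom{K+\lceil 1/\epsilon\rceil}{K}^{\Theta(1)}$, already at $d=10$. For deterministic classifiers, it is polynomial if and only if $\min\{d,K,1/\epsilon\}$ is bounded. When $d$ is large enough we also find its exact exponents: $\epsilon^{-2K}$ for fixed $K$, and $K^{2(\lfloor 1/\epsilon\rfloor-1)}$ for fixed non-integer $1/\epsilon$. In particular, the usual step of convexifying a model class can raise the sample complexity from polynomial to exponential.

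## 1 Introduction

When one model serves several groups, a common goal is to maximize its accuracy on the worst-off group (Martinez et al., 2020). By uniform convergence, this takes about as many samples per group as ordinary learning. However, it says almost nothing about the other groups. A single hard group can make nearly every model optimal.

Lexicographic fairness, also called leximin, addresses this by applying the same principle repeatedly. Its guarantee is that no position in the sorted list of group accuracies can be improved without harming a worse-off position. The approximate version forbids only improvements larger than $\epsilon$.

We ask how much data is needed to obtain this guarantee on the population. We consider two settings:

- *Deterministic models*, where the learner selects from a class $\mathcal H$ and is compared with $\mathcal H$.
- *Randomized models*, where the learner selects a distribution over $\mathcal H$ and is compared with all such distributions.

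Three lines of earlier work bear on this question.

**Generalization of lexicographic fairness:** Diana et al. (2021) introduced the learning problem. They observed that the exact lexicographic optimum is unstable, and they proposed a relaxation in which every model receives its own slack. For this relaxation they gave oracle-efficient algorithms, using randomized classifiers, and showed that uniform convergence implies generalization. The relaxation is permissive. By giving zero slack to its competitors, a model can be certified after comparison with only the exact minimax optimizers.

Here, all models are held to the same standard.

**Approximate leximin under noise:** Henzinger et al. (2022) defined the notion we study, under the name $\epsilon$-tradeoff leximax. They proved that it is equivalent to solving the successive optimization problems with slacks that do not depend on the model. The same condition appears in Hartman et al. (2023) and Abernethy et al. (2024). Henzinger et al. showed that it can be destroyed by noise in the utilities. They also defined a stronger condition that survives noise, and gave an example in which no solution satisfies it.

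This left open whether $\epsilon$-tradeoff leximax can be learned, and at what cost. We know of no earlier sample bound for it, apart from the $\Omega(d/\epsilon^2)$ lower bound inherited from agnostic learning. Here, we find the noise level below which the stronger condition can always be met, and show that this level governs the sample complexity.

**Exponential loss and lexicographic optima:** Rosset et al. (2004) and Nacson et al. (2019) related minimizers of the exponential loss, as its scale diverges, to lexicographically maximal margins. Abernethy et al. (2024) proved that the minimizer at scale $\log(K)/\epsilon$ is an $\epsilon$-approximate solution when the utilities are known exactly.

Here, we apply their comparison argument to estimated utilities. For fixed $\epsilon$, the resulting learner has nearly the optimal exponent of $K$.

### Contributions

For both kinds of models, we show that:

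- Every VC class is learnable, with $d\binom{K+\lceil1/\epsilon\rceil}{K}^{O(1)}$ samples per group. See Theorems 1 and 6.
- For fixed $K$, the sample complexity is $\Theta(d\epsilon^{-2K})$. See Corollary 1 and Theorem 4.

For deterministic models:

- For fixed $\epsilon$, the sample complexity is polynomial in $K$. Its degree is exactly $2(\lfloor1/\epsilon\rfloor-1)$ when $1/\epsilon$ is not an integer. See Corollary 1.
- For fixed $d$, it is polynomial in both $K$ and $1/\epsilon$. See Theorem 2.

For randomized models:

- Convexity does not remove the $K^{\Omega(1/\epsilon)}$ growth. See Theorem 5, which contains our main construction.
- The upper bound is tight, up to the constant in the exponent, for all $K\ge2$, all small $\epsilon$ and all $d\ge10$. See Theorem 6.

## 2 Preliminaries and Basic Results

There are $K\ge2$ groups, described by distributions $P_1,\dots,P_K$ over examples with binary labels. The learner receives $n$ independent examples from each. Let $\mathcal H$ be a class of binary classifiers of VC dimension at most $d$, with the usual measurability assumptions. Let $\Delta(\mathcal H)$ be the set of finitely supported distributions on $\mathcal H$. The symbol $\mathcal F$ stands for either $\mathcal H$ or $\Delta(\mathcal H)$.

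We write $u(h)\in[0,1]^K$ for the vector of group accuracies of $h$, and $\hat u(h)$ for its empirical version. Both extend linearly to $\Delta(\mathcal H)$. The letters $c$ and $C$ denote positive absolute constants.

We use two standard results.

**Uniform convergence** (Talagrand, 1994, with a union bound over the groups). If $n\ge C(d+\log K)/\eta^2$, then with probability at least $0.9$,
$$
\|\hat u(h)-u(h)\|_\infty\le\eta/2\qquad\text{for all }h\in\mathcal F. \tag{1}
$$

**Packing** (Haussler, 1995). Let $0<\alpha\le1$. Under any distribution, a subset of $\mathcal H$ whose members pairwise disagree with probability at least $\alpha$ has size at most $e(d+1)(2e/\alpha)^d$.

### 2.1 Lexicographic Fairness

For $x\in\mathbb R^K$, let $\sigma_1(x)\le\dots\le\sigma_K(x)$ be its sorted entries. The map $\sigma$ preserves coordinatewise order and is $1$-Lipschitz in $\ell_\infty$.

We write $y\succ_{\epsilon,\eta}x$ if there is a rank $j$ such that
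$$
\sigma_j(y)>\sigma_j(x)+\epsilon\qquad\text{and}\qquad\sigma_i(y)\ge\sigma_i(x)-\eta\quad\text{for all }i<j.
$$
We abbreviate $\succ_{\epsilon,0}$ to $\succ_\epsilon$. Since sorting preserves order,
$$
y\succ_\epsilon x\ \text{ and }\ x'\le x\quad\Longrightarrow\quad y\succ_\epsilon x'. \tag{2}
$$

**Definition 1** (Henzinger et al., 2022, Definition 6)**.** A model $h\in\mathcal F$ is *$\epsilon$-lexifair* if no $g\in\mathcal F$ satisfies $u(g)\succ_\epsilon u(h)$.

Let $n_{\rm det}(K,\epsilon,d)$ be the least $n$ with the following property. Every $\mathcal H$ of VC dimension at most $d$ has a learner that, for all $P_1,\dots,P_K$, returns an $\epsilon$-lexifair member of $\mathcal F=\mathcal H$ with probability at least $0.9$. Define $n_{\rm rand}(K,\epsilon,d)$ in the same way with $\mathcal F=\Delta(\mathcal H)$.

### 2.2 Robust Points

Our upper bounds use the noise-tolerant condition of Henzinger et al. (2022, Definition 8), which they call significant tradeoff leximax.

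**Definition 2.** A point $x\in X\subseteq\mathbb R^K$ is *$(\epsilon,\eta)$-robust in $X$* if no $y\in X$ satisfies $y\succ_{\epsilon,\eta}x$.

The next observation is also theirs.

**Lemma 1.** *If eq. (1) holds and $\hat u(h)$ is $(\epsilon-\eta,\eta)$-robust in $\hat u(\mathcal F)$, then $h$ is $\epsilon$-lexifair.*

*Proof.* Replacing $u$ by $\hat u$ moves every sorted entry by at most $\eta/2$. Hence $u(g)\succ_\epsilon u(h)$ would imply $\hat u(g)\succ_{\epsilon-\eta,\eta}\hat u(h)$. ∎

### 2.3 Fragile Sets

Our lower bounds use sets in which a tiny loss on group 1 can always be traded for a large gain elsewhere. Let $e_1$ be the first standard basis vector.

**Definition 3.** A set $X$ is *$(\epsilon,\eta)$-fragile* if for every $x\in X$ there is $y\in X$ with $y\succ_\epsilon x-\eta e_1$.

The *pseudo-dimension* of a set $V$ of vectors is the VC dimension of the family of sets $\{(k,t):t\le v_k\}$, $v\in V$. Two points $(k,t)$ and $(k,t')$ with the same $k$ cannot both belong to a shattered set.

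**Lemma 2.** *Let $K'\le K$, $0<\mu\le1/4$ and $0<\eta\le\mu/8$. Let $V\subset[0,1]^{K'}$ be finite and nonempty, with pseudo-dimension at most $d/2$ and with $v_1\in[\mu,1-\mu]$ for all $v\in V$. If $V$ is $(\epsilon,\eta)$-fragile, then*
$$
n_{\rm det}(K,\epsilon,d)\ge\frac{\mu d}{1600\,\eta^2}.
$$
*If $\operatorname{conv}V$ is $(\epsilon,\eta)$-fragile, the same bound holds for $n_{\rm rand}(K,\epsilon,d)$.*

*Proof.* See Appendix A. ∎

## 3 General Models

The results of this section hold for both choices of $\mathcal F$. Denote the number of nondecreasing sequences of length $K-1$ with values in $\{1,\dots,q\}$ by
$$
N(K,q)=\binom{K+q-2}{K-1}.
$$

### 3.1 Robust Points Exist Below a Packing Threshold

The relation $\succ_{\epsilon,\eta}$ can have cycles, like the lexicographic semiorders of Tversky (1969). We show that a cycle requires many well-separated points.

Call a set $Y$ *$\tau$-spread* if there is a rank $j$ with two properties:

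- $\sigma_j(y)>\tau$ for all $y\in Y$.
- Any two distinct members of $Y$ differ by more than $\tau$ at some rank $i>j$.

**Lemma 3.** *Let $X\subseteq[0,1]^K$ be nonempty, let $0<\tau<\epsilon$, and let $M\ge1$ be an integer. Suppose every $\tau$-spread subset of $X$ has at most $M$ points. If $0\le M\eta\le\epsilon-\tau$, then $X$ has an $(\epsilon,\eta)$-robust point.*

*Proof.* Otherwise there is an infinite sequence in $X$ with $x^{t+1}\succ_{\epsilon,\eta}x^t$. Let $j_t$ be a rank witnessing step $t$, and let $j$ be the smallest rank used infinitely often. After discarding finitely many steps, $j_t\ge j$ for all $t$.

We claim that after a step of rank $j$, one of the next $M$ steps also has rank $j$. Suppose instead that $j_t=j$ and $j_{t+1},\dots,j_{t+M}>j$. Consider the points $x^{t+1},\dots,x^{t+M+1}$.

The first has $\sigma_j>\epsilon$, and each later step lowers $\sigma_j$ by at most $\eta$. So all of them have $\sigma_j>\epsilon-M\eta\ge\tau$.

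Now take two of these points, and let $i>j$ be the smallest rank used between them. At least one intervening step raises $\sigma_i$ by more than $\epsilon$, and none lowers it by more than $\eta$. The two points therefore differ by more than $\epsilon-M\eta\ge\tau$ at rank $i$. We have found a $\tau$-spread set of $M+1$ points, which proves the claim.

By the claim, $\sigma_j$ grows by more than $\tau$ from each step of rank $j$ to the next. This is impossible in $[0,1]$. ∎

Suppose $M$ bounds the size of $\tau$-spread subsets of $\hat u(\mathcal F)$ for every sample. Set $\eta=(\epsilon-\tau)/(M+1)$. Lemma 3, applied with $\epsilon-\eta$ in place of $\epsilon$, gives an $(\epsilon-\eta,\eta)$-robust point of $\hat u(\mathcal F)$. By Lemma 1, returning the corresponding model succeeds once
$$
n\ge C(d+\log K)\left(\frac{M}{\epsilon-\tau}\right)^2. \tag{3}
$$

**Theorem 1.** *For every integer $q\ge1$ with $\frac1{q+1}<\epsilon$,*
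$$
\max\{n_{\rm det},n_{\rm rand}\}\le C(d+\log K)\left(\frac{N(K,q)}{\epsilon-\frac1{q+1}}\right)^2.
$$

*Proof.* Let $\tau=1/(q+1)$, and divide $(\tau,1]$ into $q$ intervals of length $\tau$. Let $Y$ be $\tau$-spread with rank $j$. For $y\in Y$, record which intervals contain $\sigma_{j+1}(y),\dots,\sigma_K(y)$. The records are distinct nondecreasing sequences of length $K-j\le K-1$. Hence $|Y|\le N(K,q)$, and eq. (3) applies. ∎

### 3.2 Minimizing the Exponential Loss

When $K$ is large, a single loss minimization can replace the search for a robust point. Over $\Delta(\mathcal H)$, this is a convex problem.

**Proposition 1.** *Let $\kappa=\log(2K)/\epsilon$, and let $h$ minimize $\sum_k\exp(-\kappa\hat u_k(\cdot))$ over $\mathcal F$. If*
$$
n\ge C(d+\log K)\,\kappa^2\,(2K)^{2/\epsilon+2},
$$
*then $h$ is $\epsilon$-lexifair with probability at least $0.9$.*

*Proof.* Assume eq. (1) with $\eta=e^{-\kappa}/(2K\kappa)$. Put $\mathcal L(g)=\sum_k e^{-\kappa u_k(g)}$. Then $\mathcal L(h)\le e^{\kappa\eta}\mathcal L(g)$ for every $g\in\mathcal F$.

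Let $x=u(h)$, and suppose $u(g)\succ_\epsilon x$ at rank $j$. We split the loss at this rank, as in Rosset et al. (2004), Nacson et al. (2019) and Abernethy et al. (2024, Lemma 1):
$$
\mathcal L(g)\le\sum_{i<j}e^{-\kappa\sigma_i(x)}+Ke^{-\kappa\epsilon}e^{-\kappa\sigma_j(x)}\le\mathcal L(h)-\tfrac12e^{-\kappa}.
$$
Since $\mathcal L(h)\le K$, the right side is at most $(1-\kappa\eta)\mathcal L(h)<e^{-\kappa\eta}\mathcal L(h)$. This is a contradiction. ∎

## 4 Deterministic Models

### 4.1 Bounded VC Dimension Gives Polynomial Sample Complexity

For deterministic models, the VC dimension also limits the size of a spread set.

**Theorem 2.** *For $0<\epsilon<1$,*
$$
n_{\rm det}\le C\,\frac{(d+\log K)(d+1)^2}{\epsilon^2}\left(\frac{4eK}{\epsilon}\right)^{2d}.
$$

*Proof.* Take $\tau=\epsilon/2$. If the sorted empirical accuracies of two classifiers differ by more than $\tau$, then so do their empirical accuracies on some group. The classifiers then disagree on more than a $\tau/K$ fraction of the pooled sample. By Haussler's bound, eq. (3) applies with $M=\lfloor e(d+1)(4eK/\epsilon)^d\rfloor$. ∎

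### 4.2 A Counter Matches the General Upper Bound

We let groups $2,\dots,K$ count through all sorted accuracy profiles on a grid. Group 1 pays a small fixed amount for each increment. For $K=2$, this is the pattern of Example 7 of Henzinger et al. (2022).

**Lemma 4.** *Let $q\ge2$, $0<\mu\le1/4$ and $q\epsilon<1-\mu$. There is a finite $(\epsilon,\,4\epsilon/N(K,q))$-fragile set $V\subset[0,1]^K$. It has pseudo-dimension at most $\min\{K,q\}$, and its first coordinates lie in $[\mu,1-\mu]$.*

*Proof.* Put $N=N(K,q)\ge2$ and $\epsilon'=\min\{2\epsilon,(1-\mu)/q\}>\epsilon$. List the nondecreasing sequences $(b_2,\dots,b_K)$ over $\{1,\dots,q\}$ in increasing lexicographic order, as $b^0,\dots,b^{N-1}$. Let $V=\{v^0,\dots,v^{N-1}\}$, where
$$
v^t_1=\mu+\epsilon'\Big(1-\frac t{N-1}\Big),\qquad v^t_k=\mu+\epsilon'b^t_k\quad(k\ge2).
$$
Each $v^t$ is sorted and lies in $[0,1]^K$. Also $\mu\le v_1^t\le(1+\mu)/2\le1-\mu$.

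Passing from $v^t$ to $v^{t+1}$ lowers the first coordinate by $\epsilon'/(N-1)\le4\epsilon/N$. The next coordinate that changes rises by at least $\epsilon'>\epsilon$. For the last vector, $v^0\succ_\epsilon v^{N-1}$ at rank 1. So $V$ is fragile.

A shattered set has at most one point per coordinate, and hence at most $K$ points. Each of its points with $k\ge2$ tests a condition $b_k\ge i$ for some $i\in\{2,\dots,q\}$. Two such conditions with the same $i$ are nested, because $b$ is nondecreasing. So the set also has at most $1+(q-1)$ points. ∎

Lemmas 2 and 4 together give the lower bound.

**Theorem 3.** *Let $2\le K'\le K$, $q\ge2$, $0<\mu\le1/4$ and $q\epsilon<1-\mu$. If $d\ge2\min\{K',q\}$ and $N(K',q)\ge32\epsilon/\mu$, then*
$$
n_{\rm det}(K,\epsilon,d)\ge\frac{\mu d}{25600}\left(\frac{N(K',q)}{\epsilon}\right)^2.
$$

**Corollary 1.**

*(a) Fix $K$. For $d\ge2K$ and all sufficiently small $\epsilon$, we have $n_{\rm det}=\Theta_K(d\,\epsilon^{-2K})$.*

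*(b) Fix $\epsilon<1/2$ with $1/\epsilon$ not an integer, and let $q=\lfloor1/\epsilon\rfloor$. For $d\ge2q$ and all sufficiently large $K$,*
$$
c_\epsilon\,d\,K^{2(q-1)}\le n_{\rm det}\le C_\epsilon\,(d+\log K)\,K^{2(q-1)}.
$$

*Proof.* For (a), note that $N(K,q)=\Theta_K(q^{K-1})$. Use $q=\lceil2/\epsilon\rceil$ in Theorem 1. Use $q=\lfloor1/(2\epsilon)\rfloor$, $\mu=1/4$ and $K'=K$ in Theorem 3.

For (b), note that $N(K,q)=\Theta_q(K^{q-1})$. Use $q=\lfloor1/\epsilon\rfloor$ in both theorems, with $K'=K$ and $\mu=\min\{1/4,(1-q\epsilon)/2\}$. ∎

The exponent of $K$ in Proposition 1 exceeds the optimal exponent in (b) by less than $6$.

**Connection to previous results:** These arguments also locate the threshold behind the non-existence example of Henzinger et al. (2022). Let $q\ge2$ and $\frac1{q+1}<\epsilon<\frac1q$. Every nonempty subset of $[0,1]^K$ has an $(\epsilon,\eta)$-robust point when $\eta\le(\epsilon-\frac1{q+1})/N(K,q)$. The set of Lemma 4 has none when $\eta\ge4\epsilon/N(K,q)$.

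## 5 Randomized Models

Lower bounds now require fragile *convex* sets. We build them from vertex sets of constant pseudo-dimension, using the following criterion.

**Lemma 5.** *Suppose a finite set $V$ can be ordered so that, for all $k\ge2$ and $t\in\mathbb R$, the set $\{v:v_k\ge t\}$ is a union of at most two intervals of the order. Then $V$ has pseudo-dimension at most $5$.*

*Proof.* On $s$ points with $k\ge2$, the label pattern changes at most $4s$ times along the order. Shattering them requires $2^s\le4s+1$, so $s\le4$. At most one further point has $k=1$. ∎

### 5.1 Few Groups: A Chain of Trades

In the first construction, each group can give up a little accuracy to buy much more for the next group.

Assume $2\le K\le1/(32\epsilon)$, and set
$$
\rho=16K\epsilon\le\tfrac12,\qquad\eta=2\epsilon\rho^{K-1}.
$$
For $z\in\mathbb R_{\ge0}^{K-1}$, with the convention $z_0=z_K=0$, define
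$$
x_k(z)=\frac12+\frac k{4K}+\frac{z_{k-1}-\rho z_k}{8},\qquad k=1,\dots,K. \tag{4}
$$

**Lemma 6.** *If $[0,1/K]^{K-1}\subseteq Z\subseteq\mathbb R_{\ge0}^{K-1}$, then $x(Z)$ is $(\epsilon,\eta)$-fragile.*

*Proof.* On the box $[0,1/K]^{K-1}$, the vector $x(z)$ is increasing, with
$$
x_{k+1}(z)-x_k(z)\ge\frac1{4K}-\frac1{8K}-\frac1{16K}\ge2\epsilon. \tag{5}
$$
Fix $z\in Z$ and write $x=x(z)$.

Suppose first that some $z_j>1/(2K)$, and take the smallest such $j$. Obtain $z'$ by setting $z_j,\dots,z_{K-1}$ to zero. Then $z'$ lies in the box. The vector $y=x(z')$ satisfies $y_k=x_k$ for $k<j$, and $y_j-x_j=\rho z_j/8>\epsilon$. Since $\sigma_i(x)\le\max_{k\le i}x_k$, eq. (5) shows that $y\succ_\epsilon x$ at rank $j$. Now apply eq. (2).

Otherwise, put $z'_j=z_j+16\epsilon\rho^{K-1-j}$ for $1\le j\le K-1$. This lies in the box, since $16\epsilon\le1/(2K)$. In $y=x(z')$, the changes cancel in coordinates $2,\dots,K-1$. Moreover $y_1=x_1-\eta$ and $y_K=x_K+2\epsilon$. Thus $y\succ_\epsilon x-\eta e_1$ at rank $K$. ∎

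**Theorem 4.** *If $d\ge10$ and $2\le K'\le\min\{K,1/(32\epsilon)\}$, then*
$$
n_{\rm rand}(K,\epsilon,d)\ge\frac{d}{25600\,\epsilon^2}\left(\frac1{16K'\epsilon}\right)^{2(K'-1)}.
$$
*If $K'=K$ and $d\ge2K+2$, this bound holds even when $\mathcal H$ consists of all classifiers on a domain of $d$ points. In that case the learner's output is unrestricted.*

*Proof.* Apply Lemma 6 with $K'$ groups and the simplex $Z=\{z\ge0:\sum_jz_j\le1\}$. Let $V$ be the image of its vertices. Then $V\subset[0,1]^{K'}$, with first coordinates in $[7/16,5/8]$. Each set $\{v:v_k\ge t\}$ is empty, a single vertex, all vertices but one, or all vertices. So Lemma 5 applies in any order. Since $\eta\le\epsilon\le1/64$, Lemma 2 with $\mu=1/4$ gives the bound.

The second statement is proved in Appendix B. ∎

Together with Theorem 1, this gives $n_{\rm rand}=\Theta_K(d\epsilon^{-2K})$ for fixed $K$, small $\epsilon$ and every $d\ge10$.

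### 5.2 Many Groups: A Counter That Survives Mixing

The chain uses only $O(1/\epsilon)$ groups. To benefit from more groups, we return to the counter. There, moving one group across an empty range of accuracies raises a sorted entry by the width of that range. Mixing the states of the counter fills these ranges, so the argument breaks down.

We repair this with a *digit* whose possible values use disjoint sets of groups. If a mixture puts large weight on one value, an empty range remains. If it does not, all its entries are low, and we copy them to spare coordinates and open a new range above them.

**The digit.** Fix an integer $S\ge96$. For each $s\in\{1,\dots,S\}$, take a set $I_s$ of $s$ coordinates and an ordered set $J_s$ of $S^2$ coordinates. All these sets are disjoint, so the total number of coordinates is $L\le2S^3$.

For $0\le t\le S^2$, put $\gamma_t=(2+t/S)^{-1}$. Let $g_{s,t}\in[0,1]^L$ equal $1$ on $I_s$, equal $\gamma_t$ on the first $t$ coordinates of $J_s$, and vanish elsewhere. Let $G$ consist of these vectors and the all-ones vector $\mathbf 1$. Assign the *prices*
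$$
p(\mathbf 1)=1-\frac1{2S},\qquad p(g_{s,t})=\frac{\|g_{s,t}\|_1-1}{2S}.
$$
All prices lie in $[0,1]$, and $p(g_{1,0})=0$. For a distribution $\pi$ on $G$, write $z(\pi)$ for its mean and $p(\pi)$ for its expected price.

**Lemma 7.** *If $p(\pi)\le1/32$, there is a distribution $\pi'$ on $G$ such that*

1. *$p(\pi')\le p(\pi)+1/S$;*
2. *$\sigma_i(z(\pi'))\ge\sigma_i(z(\pi))$ for every $i$;*
3. *$\sigma_j(z(\pi'))>\sigma_j(z(\pi))+1/64$ for some $j$.*

*Proof.* **Step 1. Description of the mixtures.** Let $\lambda_0=\pi(\mathbf 1)$ and $\lambda_s=\sum_t\pi(g_{s,t})$. Write $z(\pi)=\lambda_0\mathbf 1+\zeta$. The vector $\zeta$ equals $\lambda_s$ on $I_s$. On $J_s$ it is a nonnegative, nonincreasing vector $v^s$ with
$$
2v^s_1+\|v^s\|_1/S\le\lambda_s. \tag{6}
$$
Indeed, the left side equals $\sum_{t\ge1}\pi(g_{s,t})$.

Conversely, any probability vector $(\lambda_0,\dots,\lambda_S)$, together with nonnegative, nonincreasing vectors $v^s$ satisfying eq. (6), arises from a mixture. To see this, set $v^s_{S^2+1}=0$ and give $g_{s,t}$ the weight $(v^s_t-v^s_{t+1})/\gamma_t$ for $t\ge1$. These weights sum to the left side of eq. (6). Give the rest of $\lambda_s$ to $g_{s,0}$.

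In these terms,
$$
p(\pi)=\lambda_0+\frac{\|\zeta\|_1-1}{2S}. \tag{7}
$$
The assumption on $p(\pi)$ therefore implies $\lambda_0\le1/16$ and $\|\zeta\|_1\le S/8$. Let $\Lambda=\max_{s\ge1}\lambda_s$.

**Step 2. The case $\Lambda>1/4$.** By eq. (6), all entries of the vectors $v^s$ are at most $\Lambda/2$. At most seven of the weights $\lambda_s$ exceed $\Lambda/2$, and one of these is $\Lambda$. Hence $[\Lambda/2,\Lambda]$ contains an open interval $(\alpha,\alpha')$ that contains no entry of $\zeta$ and has length at least $\Lambda/14>1/64$.

Let $s\ge1$ be the largest index with $\lambda_s\ge\alpha'$. We have $\lambda_s>1/8$ and $s\lambda_s\le\|\zeta\|_1\le S/8$, so $s<S$. The weight $\lambda_{s+1}$ is an entry of $\zeta$ below $\alpha'$, so $\lambda_{s+1}\le\alpha$.

Define $\pi'$ by exchanging $(\lambda_s,v^s)$ with $(\lambda_{s+1},v^{s+1})$. Since $|I_{s+1}|=|I_s|+1$, the multiset of entries of $\zeta$ changes in exactly one place: one copy of $\lambda_{s+1}$ becomes $\lambda_s$. This gives properties 1 and 2.

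Let $j$ be the number of entries of $\zeta$ that are at most $\alpha$. The $j$th smallest entry moves from at most $\alpha$ to at least $\alpha'$. This gives property 3.

**Step 3. The case $\Lambda\le1/4$.** All entries of $\zeta$ are now at most $1/4$. Let $v$ list the $S^2$ largest in nonincreasing order. Every remaining entry is at most $\|\zeta\|_1/S^2\le1/(8S)$.

Define $\pi'$ by
$$
\lambda_0'=\lambda_0+\frac1{8S},\qquad\lambda_1'=1-\lambda_0',
$$
with $v$ placed on $J_1$ and no weight on any $s\ge2$. This satisfies eq. (6), because $2v_1+\|v\|_1/S\le5/8\le\lambda_1'$.

By eq. (7), the price grows by at most $\frac1{8S}+\frac1{2S}$, which gives property 1. The entries of $z(\pi')$ on $J_1$ dominate the $S^2$ largest entries of $z(\pi)$. Its other entries are at least $\lambda_0'$, so they dominate the remaining ones. This gives property 2. Finally, the largest entry rises from at most $5/16$ to $1$, which gives property 3. ∎

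**The counter.** We place $m$ digits in separate ranges of accuracy and charge their prices to group 1 with geometrically decreasing weights. To keep the pseudo-dimension bounded, each vertex activates only one digit. Two guard groups per digit force a fair mixture to divide its weight almost evenly among the digits.

Let $\rho=96/S\le1$. For $b\in\{1,\dots,m\}$ and $g\in G$, define a vector $v^{b,g}$ with $1+m(L+2)$ coordinates as follows. Here $b'$ ranges over $\{1,\dots,m\}$, $i$ ranges over $\{1,\dots,L\}$, and $\delta_{bb'}$ is the Kronecker delta.

| Coordinate | Value in $v^{b,g}$ |
|---|---|
| group 1 | $\frac14-\frac18\rho^{b-1}p(g)$ |
| guard $(b',\pm)$ | $\frac14\pm\frac18\left(\delta_{bb'}-\frac1m\right)$ |
| coordinate $i$ of digit $b'$ | $\frac38+\frac{b'}{4m}+\frac18\delta_{bb'}\,g_i$ |

Let $V$ be the set of these vectors. All their entries lie in $[1/8,3/4]$.

**Lemma 8.** *If $1\le m\le1/(1024\epsilon)$, then $\operatorname{conv}V$ is $(\epsilon,\eta)$-fragile with $\eta=\rho^m/(512m)$. Moreover, $V$ has pseudo-dimension at most $5$.*

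*Proof.* Represent $x\in\operatorname{conv}V$ by a weight $w_b$ for each $b$ and conditional distributions $\pi_b$ on $G$. Its coordinates for group 1, the guards of $b$, and digit $b$ are, respectively,
$$
\frac14-\frac18\sum_b\rho^{b-1}w_b\,p(\pi_b),\qquad\frac14\pm\frac18\Big(w_b-\frac1m\Big),\qquad\Big(\frac38+\frac b{4m}\Big)\mathbf 1+\frac{w_b}8z(\pi_b).
$$

The mixture with equal weights and zero prices has smallest entry $1/4$. If $\sigma_1(x)<1/4-\epsilon$, this mixture beats $x$ at rank 1, and eq. (2) finishes the argument.

So assume $\sigma_1(x)\ge1/4-\epsilon$. The guards give $|w_b-1/m|\le8\epsilon$, and group 1 gives $w_1p(\pi_1)\le8\epsilon$. Therefore
$$
\frac1{2m}\le w_b\le\frac3{2m}\quad\text{for all }b,\qquad p(\pi_1)\le\frac1{64}. \tag{8}
$$
In every mixture with these weights, group 1 and the guards occupy the lowest $2m+1$ ranks. The digits follow in order, because $w_b/8<1/(4m)$.

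Let $b$ be the largest index with $p(\pi_b)\le1/32$. It exists by eq. (8). Form $y$ by keeping all the weights and replacing $\pi_b$ with the distribution from Lemma 7. If $b<m$, also replace $\pi_{b+1}$ with the point mass on $g_{1,0}$.

The first replacement costs group 1 at most
$$
\frac18\,\rho^{b-1}\cdot\frac3{2m}\cdot\frac1S=\frac{\rho^b}{512m}.
$$
If $b<m$, then $p(\pi_{b+1})>1/32$, so the second replacement returns at least
$$
\frac18\,\rho^{b}\cdot\frac1{2m}\cdot\frac1{32}=\frac{\rho^b}{512m}.
$$
In either case, $y_1\ge x_1-\eta$.

The guards and the digits before $b$ are unchanged. Within digit $b$, no sorted entry falls, and one rises by more than $w_b/512\ge1/(1024m)\ge\epsilon$. The later digits occupy higher ranks. Hence $y\succ_\epsilon x-\eta e_1$.

For the pseudo-dimension, order the vertices by $b$. Within each $b$, put $\mathbf 1$ first and then the vectors $g_{s,t}$ in lexicographic order of $(s,t)$. A nontrivial superlevel set of a guard is one $b$-block or its complement. A nontrivial superlevel set of a coordinate of digit $b$ consists of $v^{b,\mathbf 1}$ and some vertices $v^{b,g_{s,t}}$ with a single value of $s$. The corresponding values of $t$ form an interval, since $\gamma_t$ is decreasing. So Lemma 5 applies. ∎

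**Theorem 5.** *Let $d\ge10$. Let $S\ge96$ and $1\le m\le1/(1024\epsilon)$ be integers with $4mS^3\le K$. Then*
$$
n_{\rm rand}(K,\epsilon,d)\ge d\,(S/96)^{2m}.
$$

*Proof.* The set $V$ uses at most $4mS^3$ coordinates. Apply Lemmas 8 and 2 with $\mu=1/8$, noting that $\eta\le1/512$ and $512^2\ge8\cdot1600$. ∎

### 5.3 The Sample Complexity in All Regimes

Let
$$
a=\min\{K,1/\epsilon\},\qquad A=\max\{K,1/\epsilon\},\qquad E=a\log\frac{2A}a.
$$
Up to absolute constant factors, $E$ equals $\log\binom{K+\lceil1/\epsilon\rceil}{K}$. Theorems 1–5 now give our main result.

**Theorem 6.** *Let $K\ge2$, $0<\epsilon\le2^{-10}$ and $d\ge10$. Then*
$$
cE\ \le\ \log\frac{n_{\rm rand}(K,\epsilon,d)}d\ \le\ CE.
$$
*With $r=\min\{d,K,1/\epsilon\}$, we also have*
$$
c\,r\log\frac{2A}r\ \le\ \log\frac{n_{\rm det}(K,\epsilon,d)}d\ \le\ C\min\{E,\ d\log A\}.
$$

*Proof.* See Appendix C. ∎

**Theorem 6 implications:** The deterministic bounds match up to constants when $d\ge a$, and also when $d\le\sqrt A$. Along any sequence of parameters, $n_{\rm det}/d$ is polynomially bounded in $K$ and $1/\epsilon$ exactly when $\min\{d,K,1/\epsilon\}$ stays bounded. For $n_{\rm rand}/d$, the condition is that $\min\{K,1/\epsilon\}$ stays bounded.

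For example, take $d=10$ and $\epsilon=1/K$. Every deterministic class can be learned from $K^{O(1)}$ samples, while the convex hull of some such class requires $2^{\Omega(K)}$. A class and its convex hull have identical uniform convergence rates. The extra cost arises because the convex hull contains more competitors against which fairness must hold.

## 6 Summary

We showed that approximate lexicographic fairness can be learned without model-dependent slack, and we determined its sample cost up to constants in the exponent for randomized models. The upper bounds follow from a packing argument that rules out endless sequences of improvements. The lower bounds come from classes in which an exponentially small estimation error on the worst-off group can be exchanged for an improvement of more than $\epsilon$ for another group. For deterministic models we obtained exact exponents when either $K$ or a non-integer $1/\epsilon$ is fixed.

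Three finer questions remain. We have not determined the exact exponent of $K$ for randomized models at fixed $\epsilon$. The deterministic bounds on $\log(n_{\rm det}/d)$ can differ by a logarithmic factor when $\sqrt A<d<a$. Finally, Theorem 4 covers unrestricted outputs, whereas Theorems 3 and 5 concern learners whose output lies in the comparison class.

# Appendix

## A Proof of Lemma 2

Append coordinates equal to $1$ until the vectors have length $K$. This preserves fragility and pseudo-dimension. We then attach a standard estimation problem to group 1 and analyze it by the method of Assouad (1983).

**Step 1. The class.** Let $T=\lceil d/2\rceil$. The domain consists of $\{1,\dots,K\}\times[0,1]$ and $T$ further points $\xi_1,\dots,\xi_T$. For $v\in V$, put
$$
\tilde v_1=\frac{v_1-\mu/2-2\eta}{1-\mu}\in[0,1],\qquad\tilde v_k=v_k\quad(k\ge2).
$$
The class $\mathcal H$ contains one classifier $h_{v,\theta}$ for each $v\in V$ and $\theta\in\{0,1\}^T$. It predicts $1$ at $(k,t)$ exactly when $t\le\tilde v_k$, and it predicts $\theta_i$ at $\xi_i$. An increasing affine change of one coordinate preserves pseudo-dimension. So $\mathcal H$ has VC dimension at most $\lfloor d/2\rfloor+T=d$.

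**Step 2. The distributions.** Fix $\theta^*\in\{0,1\}^T$ and let $\beta=2\eta/\mu\le1/4$. For $k\ge2$, the distribution $P_k$ is uniform on $\{k\}\times[0,1]$, with label $1$. With probability $1-\mu$, a draw from $P_1$ is generated in the same way. With probability $\mu$, it is a uniformly chosen $\xi_i$, whose label equals $\theta^*_i$ with probability $1/2+\beta$. The groups have disjoint supports.

For $f\in\mathcal F$, let $f_i$ be its probability of predicting $1$ at $\xi_i$, and define
$$
\operatorname{err}(f)=\frac1T\sum_{i=1}^T|f_i-\theta_i^*|.
$$
Let $x$ be the mean of $v$ under $f$. The points $\xi_i$ contribute $\mu/2+2\eta-4\eta\operatorname{err}(f)$ to the accuracy on group 1. Thus
$$
u(f)=x-4\eta\operatorname{err}(f)\,e_1.
$$
Let $X=V$ if $\mathcal F=\mathcal H$, and $X=\operatorname{conv}V$ if $\mathcal F=\Delta(\mathcal H)$. Then $x\in X$. Taking $\theta=\theta^*$ shows that every point of $X$ is the accuracy vector of some model in $\mathcal F$. By fragility and eq. (2), $f$ is not $\epsilon$-lexifair whenever $\operatorname{err}(f)\ge1/4$.

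**Step 3. The estimation error.** Suppose $n\le\mu d/(1600\eta^2)$, so that $n\le\mu T/(800\eta^2)$. Consider two values of $\theta^*$ that differ only in bit $i$. The KL divergence between the laws of the full sample is
$$
\frac{n\mu}T\cdot2\beta\log\frac{1+2\beta}{1-2\beta}\le\frac{16n\mu\beta^2}T=\frac{64n\eta^2}{\mu T}\le0.08.
$$
By Pinsker's inequality, their total variation distance is at most $0.2$. For any learner, the two expected values of $|f_i-\theta_i^*|$ therefore sum to at least $0.8$.

Averaging over $i$ and over a uniform $\theta^*$ gives $\mathbb E\operatorname{err}(f)\ge0.4$. Since $\operatorname{err}(f)\le1$,
$$
\Pr\left[\operatorname{err}(f)\ge\tfrac14\right]\ge\frac{0.4-0.25}{0.75}=0.2.
$$
So for some $\theta^*$, the learner fails with probability at least $0.2$. ∎

## B Unrestricted Outputs in Theorem 4

Use $\rho$ and $\eta$ from Section 5.1. Let $T=d-K-1\ge d/2$. The domain consists of the $d$ points
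$$
\omega_1,\dots,\omega_{K-1},\quad\omega_+,\quad\omega_*,\quad\xi_1,\dots,\xi_T.
$$
In this construction the groups share inputs and can disagree about their labels. Put
$$
\alpha_k=\frac k{2K}+\frac{\mathbb 1[k>1]-\rho\,\mathbb 1[k<K]}{8K}-4\eta\,\mathbb 1[k=1].
$$
These numbers are nonnegative, because $4\eta\le4\epsilon\le1/(8K)$. The distribution $P_k$ assigns:

- mass $\alpha_k$ to $\omega_+$, with label $1$;
- mass $1/(8K)$ to $\omega_{k-1}$, with label $1$, if $k>1$;
- mass $\rho/(8K)$ to $\omega_k$, with label $0$, if $k<K$;
- mass $\mu=1/4$ to the points $\xi_i$, labeled as in Appendix A, if $k=1$;
- the remaining mass to $\omega_*$, with a uniformly random label.

The first four masses sum to less than $1$.

A randomized predictor is described by its probabilities $f(\cdot)\in[0,1]$ of predicting $1$, and every such function arises from $\Delta(\mathcal H)$. Set $z_j=f(\omega_j)/K$. Adding the contributions above and comparing with eq. (4) gives
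$$
u(f)=x(z)-(1-f(\omega_+))\,(\alpha_1,\dots,\alpha_K)-4\eta\operatorname{err}(f)\,e_1.
$$
Here $z\in[0,1/K]^{K-1}$, and every $x(z')$ with $z'$ in this box is attainable. If $\operatorname{err}(f)\ge1/4$, then $u(f)\le x(z)-\eta e_1$. By Lemma 6 and eq. (2), such an $f$ is not $\epsilon$-lexifair.

Step 3 of Appendix A now applies without change. It gives $n\ge d/(6400\eta^2)$, which is the stated bound. ∎

## C Proof of Theorem 6

For positive integers $s$ and $t$ we use
$$
s\log\Big(1+\frac ts\Big)\le\log\binom{s+t}s\le s\log\frac{e(s+t)}s. \tag{9}
$$
The left side is increasing in both $s$ and $t$. We also have $E\ge\log(2A)$, since $s\mapsto s\log(2A/s)$ is concave on $[1,A]$ and is at least $\log(2A)$ at both endpoints.

**Upper bounds.** Take $q=\lceil2/\epsilon\rceil\le3/\epsilon$ in Theorem 1, so that $\epsilon-\frac1{q+1}\ge\epsilon/2$. We have $a\le\min\{K,q\}\le3a$ and $K+q\le4A$. By eq. (9),
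$$
\log N(K,q)\le\log\binom{K+q}K\le3a\log\frac{4eA}a\le12E.
$$
After division by $d$, the other factors in Theorem 1 contribute $O(\log A)=O(E)$ to the logarithm. The bound $Cd\log A$ follows from Theorem 2.

**Lower bound for randomized models.** Since $\epsilon\le2^{-10}$, Theorem 4 gives
$$
\log\frac{n_{\rm rand}}d\ge K'\log\frac1{16K'\epsilon}\qquad\text{for integers }2\le K'\le\min\Big\{K,\frac1{32\epsilon}\Big\}. \tag{10}
$$
Let $C_0=2\cdot96^6$. There are three cases.

1. Suppose $K\epsilon\le1/32$. Take $K'=K$. Since $\frac2{K\epsilon}\le(16K\epsilon)^{-6}$, the right side of eq. (10) is at least $E/6$.
2. Suppose $1/32<K\epsilon\le C_0$. Take $K'=\lfloor1/(32\epsilon)\rfloor$. The right side of eq. (10) is at least $\log(2)/(64\epsilon)$, while $E\le\log(2C_0)/\epsilon$.
3. Suppose $K\epsilon>C_0$. Take $m=\lfloor1/(1024\epsilon)\rfloor\ge1/(2048\epsilon)$ and $S=\lfloor(K/(4m))^{1/3}\rfloor$. Then $S\ge(K\epsilon)^{1/3}$, so $S/96\ge(2K\epsilon)^{1/6}$. Theorem 5 gives
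$$
\log\frac{n_{\rm rand}}d\ge\frac m3\log(2K\epsilon)\ge\frac E{6144}.
$$

**Lower bound for deterministic models.** Let $Q=\lfloor1/(2\epsilon)\rfloor$. Apply Theorem 3 with $\mu=1/4$ and
$$
(K',q)=\begin{cases}\big(\min\{K,\lfloor d/2\rfloor\},\ Q\big)&\text{if }K\le1/\epsilon,\\[2pt]\big(K,\ \min\{Q,\lfloor d/2\rfloor\}\big)&\text{if }K>1/\epsilon.\end{cases}
$$
Its hypotheses hold, and because $\epsilon\le2^{-10}$ it gives $n_{\rm det}/d\ge N(K',q)^2$. In both cases, one of $K'-1$ and $q-1$ is at least $r/6$, and the other is at least $A/6$. By eq. (9),
$$
\log\frac{n_{\rm det}}d\ge\frac r3\log\Big(1+\frac Ar\Big)\ge\frac r6\log\frac{2A}r.\qquad∎
$$
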